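\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand\R{\mathbb{R}}
\newcommand\Lip{\operatorname{Lip}}
\newcommand\eop{\hfill$\blacksquare$\medskip}

\newtheorem{dfn}{Definition}[section]
\newtheorem{theorem}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{rem}[dfn]{Remark}

\begin{document}

\title{A short proof of the $(\varphi_1,\varphi_2)$-variational principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the variational principle of Maaden and Stouti: a proper, lower semicontinuous, bounded below function on a Banach space acquires a strong minimum after a generic coercive $(\varphi_1,\varphi_2)$-convex perturbation. The $n$-th step of our category argument takes place in the ball of radius $n$, so no estimate at infinity is required. As a consequence, $(\varphi_1,\varphi_2)$-convexity can be removed from the hypotheses.
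\end{abstract}

\section{Introduction}

Let $X$ be a Banach space and let $f:X\to\R\cup\{+\infty\}$ be lower semicontinuous, bounded below and proper (not identically $+\infty$). Such a function may have no minimum. Variational principles produce one by adding to $f$ a small function $g$ of a prescribed kind.

In Ekeland's principle \cite{E}, $g$ is a small multiple of the distance to a point. Borwein and Preiss \cite{BP} obtained a smooth $g$ in spaces with a smooth norm. Deville, Godefroy and Zizler \cite{DGZ} needed only a smooth Lipschitz bump function, and their proof is the model for what follows. In a suitable Banach space $Y$ of bounded functions, they show that for each $n$ the condition
\begin{equation}\label{old}
\exists z\in X:\quad (f+g)(z)<\inf\{(f+g)(x): x\in X,\ \|x-z\|\ge 1/n\}
\end{equation}
defines a dense open set of functions $g$, and then they apply Baire's theorem.

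Deville and Revalski \cite{DR} proved that the exceptional set is $\sigma$-porous. Topalova and Zlateva \cite[Theorem 2.3]{TZ} gave a streamlined version of the method for cones, and Georgiev, Zhelinski and Zlatanov \cite{GZZ} gave its porosity counterpart. In these results the norm of a perturbation controls it uniformly on the whole set over which one minimizes. For generic well-posedness under uniform convergence on bounded sets, see the survey of Ioffe and Lucchetti \cite{IL}.

Maaden and Stouti \cite[Theorem 3.1]{MS}, following \cite{DGZ,FHV}, treated coercive perturbations that are $(\varphi_1,\varphi_2)$-convex in the sense of Pini and Singh \cite{PS}. Their metric is only assumed to control functions on bounded sets, whereas (\ref{old}) involves all of $X$. To show that (\ref{old}) is an open condition, they therefore bound from below, near infinity, all the functions in a neighbourhood of $g$ at once. This is the longest part of their proof, and it rests on a growth lemma derived from their axioms on $\varphi_1$ and $\varphi_2$.

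We show that this part can be deleted. It is enough to replace $X$ in (\ref{old}) by the ball of radius $n$. Openness is then immediate, density needs no localization, and coercivity is used once, to say that a minimizing sequence of one fixed function is bounded. No convexity of any kind is involved, so we obtain a more general statement (Theorem \ref{main}), with the theorem of \cite{MS} as a special case (Corollary \ref{ms}). The whole proof consists of Lemma \ref{lem} and the two claims that end Section 3.

The category scheme, the perturbation at an almost minimal point and the Cauchy argument are those of \cite{DGZ}, and we take the translates of a fixed function $\theta$ from \cite{MS}. Reduction to a ball is also a familiar device. For instance, \cite[Theorem 4.3]{TZ} finds a good perturbation after choosing one ball that serves for all small perturbations. Our contribution is to let the ball grow with $n$, so that no such uniform choice has to be made.

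The statement printed in \cite{MS} omits some conditions that its proof uses, and it is false without them. We make them explicit in Corollary \ref{ms}, and we show in Remark \ref{rem} that none can be dropped.

\section{Auxiliary results}

This section fixes the notation and proves the only lemma that we need.

Let $X\ne\{0\}$ be a real Banach space and put $B_r=\{x\in X:\|x\|\le r\}$. As in \cite{MS}, for $g:X\to\R$ we write
$$\|g\|_r=\sup_{x\in B_r}|g(x)|,\qquad \mu(g)=\sum_{n\ge1}\frac{\|g\|_n}{2^n}.$$
A function is \emph{coercive} if it tends to $+\infty$ as $\|x\|\to\infty$. We denote by $\mathcal C$ the set of continuous coercive functions $g:X\to\R$ with $\mu(g)<\infty$. Its members are bounded on balls, hence bounded below on $X$.

\begin{dfn}[\cite{PS,MS}]
Given an $X$-valued map $\varphi_1$ and a real-valued map $\varphi_2$, we call $g:X\to\R$ $(\varphi_1,\varphi_2)$-convex when
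$$g(\varphi_1(x,y,\lambda))\le\varphi_2(x,y,\lambda,g)\qquad(x,y\in X,\ 0\le\lambda\le1).$$
We write $F$ for the set of nonnegative $(\varphi_1,\varphi_2)$-convex members of $\mathcal C$.
\end{dfn}

Ordinary convexity is the basic example. In \cite{MS} the maps $\varphi_1,\varphi_2$ obey five axioms $(P_1)$--$(P_5)$ and a continuity condition. We shall use only the inclusion $F\subset\mathcal C$.

Recall that a function $u$ attains a \emph{strong minimum} at $y$ if $u(y)=\inf_X u$ and every sequence $(x_j)$ with $u(x_j)\to\inf_X u$ converges to $y$. For coercive functions this can be tested on balls.

\begin{lem}\label{lem}
Let $u:X\to\R\cup\{+\infty\}$ be proper, lower semicontinuous, bounded below and coercive. Suppose that for every large $n$ there is $z_n\in B_n$ such that
\begin{equation}\label{loc}
u(z_n)<\inf\{u(x): x\in B_n,\ \|x-z_n\|\ge1/n\},
\end{equation}
where $\inf\emptyset=+\infty$. Then $u$ attains a strong minimum on $X$.
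\end{lem}

\noindent Proof:

Let $u(x_j)\to\inf_X u$. By coercivity, the sequence $(x_j)$ lies in $B_n$ for every large $n$. For each such $n$, the right side of (\ref{loc}) is greater than $\inf_X u$, so $\|x_j-z_n\|<1/n$ for all large $j$. Hence $(x_j)$ is a Cauchy sequence, and its limit $y$ satisfies $\|y-z_n\|\le1/n$ for every large $n$. Thus $y=\lim z_n$ does not depend on $(x_j)$, and $u(y)=\inf_X u$ by lower semicontinuity.
\eop

\section{The main result}

We first state the principle, then derive the theorem of Maaden and Stouti and three applications, and finally give the proof, which does not depend on the intervening material.

A subset of a metric space is \emph{residual} if it contains a countable intersection of dense open sets. The space is a \emph{Baire space} if all its residual subsets are dense.

\begin{theorem}\label{main}
Let $f:X\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. Let $Y\subset\mathcal C$, let $\rho_Y$ be a metric on $Y$ and let $\theta:X\to\R$. Assume that:

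a) $\rho_Y(g,h)\ge\mu(g-h)$ for all $g,h\in Y$;

b) $\theta(0)=0$, and for each $n\ge1$ there is $c_n>0$ such that $\theta(x)\ge c_n$ whenever $\|x\|\ge1/n$;

c) for each $g\in Y$, the functions $g+\delta\theta(\cdot-z)$, where $z\in X$ and $0<\delta<1$, belong to $Y$ and tend to $g$ in $(Y,\rho_Y)$ as $\delta\to0$, uniformly for $z$ in bounded sets.

Then the set
$$W=\{g\in Y: f+g\text{ attains a strong minimum on }X\}$$
is residual in $Y$.
\end{theorem}

\begin{cor}[Maaden--Stouti]\label{ms}
Let $f$ be as in Theorem \ref{main}, and let $Y\subset F$ satisfy:

i) $Y$ carries a metric of the form $\rho_Y(g,h)=\mu_Y(g-h)\ge\mu(g-h)$;

ii) $(Y,\rho_Y)$ is a Baire space;

iii) some $\theta\in Y$ has $\mu_Y(\theta)<\infty$, $\theta(0)=0$, $\theta(x)\ge k^2$ whenever $0<k<1$ and $\|x\|\ge k$, and
$$\mu_Y(\theta(\cdot-z))\le\mu_Y(\theta)+\|\theta\|_{\|z\|}\qquad(z\in X);$$

iv) for $g\in Y$, $z\in X$ and $0<\delta<1$,
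$$g+\delta\theta(\cdot-z)\in Y\quad\text{and}\quad\mu_Y(\delta\theta(\cdot-z))=\delta\mu_Y(\theta(\cdot-z)).$$

Then $W$ is residual, and hence dense, in $Y$.
\end{cor}

\noindent Proof:

Condition a) is part of i), and b) holds with $c_n=(n+1)^{-2}$. Condition c) holds because iii) and iv) give
$\rho_Y(g+\delta\theta(\cdot-z),g)\le\delta(\mu_Y(\theta)+\|\theta\|_n)$ for all $z\in B_n$.
\eop

This is \cite[Theorem 3.1]{MS} with its tacit assumptions written out. The statement there mentions neither iv) nor the properness of $f$, and its condition iii) is worded for a single $k$. Claim 2 of the proof in \cite{MS} uses properness, both parts of iv), and iii) with $k=1/n$ for every $n$.

\medskip

As in \cite{MS}, the principle yields versions of the three classical ones. In the applications, $f$ is as in Theorem \ref{main}, and we check the hypotheses once for all three. Let $L$ be the Banach space of Lipschitz functions on $X$ with the norm $\mu_L(g)=\mu(g)+\Lip(g)$. Let $K\subset L$ be a closed convex cone that is stable under translations of the variable, and put
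$$Y_K=\Big\{g\in K:\ \liminf_{\|x\|\to\infty}\frac{g(x)}{\|x\|}>0\Big\}\subset\mathcal C .$$
Replacing $g$ by $h$ changes this lower limit by at most $\Lip(g-h)$. So $Y_K$ is open in $K$, and it is a Baire space for the metric of $L$, which satisfies a). If $\theta\in Y_K$ satisfies b), then c) holds too, since
\begin{equation}\label{tr}
\mu_L(\theta(\cdot-z))\le\mu_L(\theta)+\Lip(\theta)\|z\|.
\end{equation}
In that case $W$ is dense in $Y_K$. For each $\varepsilon>0$ it therefore meets the open set $\{g\in Y_K:\Lip(g)<\varepsilon\}$, which contains the small positive multiples of $\theta$.

\medskip

\noindent{\bf Application 1.} Take $K=L$ and $\theta=\|\cdot\|$. If $\Lip(g)<\varepsilon$ and $x_0$ minimizes $f+g$, we obtain Ekeland's inequality \cite{E}.

\begin{cor}
For every $\varepsilon>0$ there is $x_0\in X$ such that $f(x_0)\le f(x)+\varepsilon\|x-x_0\|$ for all $x\in X$.
\end{cor}

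\noindent{\bf Application 2.} Let $K$ consist of the convex $C^1$ functions in $L$. It is closed, because convergence in $L$ forces uniform convergence of the derivatives. With $\theta(x)=\sqrt{1+\|x\|^2}-1$ we obtain a principle of Borwein--Preiss type \cite{BP}.

\begin{cor}
Suppose that the norm of $X$ is $C^1$ away from the origin. For every $\varepsilon>0$ there is a convex $C^1$ function $g$ with $\sup_X\|g'\|<\varepsilon$ such that $f+g$ attains a strong minimum.
\end{cor}

\noindent{\bf Application 3.} If $X$ has a Lipschitz $C^1$ bump function, Leduc's construction \cite{Le} gives a Lipschitz function $d$, of class $C^1$ on $X\setminus\{0\}$, with $\|x\|\le d(x)\le C\|x\|$ for some constant $C$. Then $d^2$ is $C^1$ on $X$. Taking for $K$ the $C^1$ functions in $L$, and $\theta=\sqrt{1+d^2}-1$, we obtain a principle of Deville--Godefroy--Zizler type \cite{DGZ}.

\begin{cor}
Suppose that $X$ has a Lipschitz $C^1$ bump function. For every $\varepsilon>0$ there is a coercive $C^1$ function $g$ with $\sup_X\|g'\|<\varepsilon$ such that $f+g$ attains a strong minimum.
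\end{cor}

\begin{rem}\label{rem}\rm
Each tacit assumption in Corollary \ref{ms} is needed, even for ordinary convexity. This is clear for the properness of $f$.

For iv), let $X=\R$, $\theta(x)=|x|$ and $f(x)=\max\{1-|x|,0\}$. Then $f+\theta$ has no strong minimum. Take either $Y=\{\theta\}$ with $\mu_Y=\mu$, or $Y=F$ with $\mu_Y(0)=0$ and $\mu_Y(g)=1+\mu(g)$ for $g\ne0$. In each case i)--iii) and one half of iv) hold. But $Y$ is discrete and $\theta\notin W$, so $W$ is not residual.

To see that a single $k$ in iii) is not enough, let $X=c_0$, with unit vectors $e_j$, and let $f=0$. Let $K$ be the cone of nonnegative convex $g\in L$ such that
$$\lim_{j\to\infty}g(x+e_j/4)=g(x)\qquad\text{for every }x\in c_0 .$$
It is closed and stable under translations, so $Y=Y_K$ with $\mu_Y=\mu_L$ satisfies i) and ii). Since $\|x+e_j/4\|\to\max\{\|x\|,1/4\}$, the function
$$\theta(x)=\max\{|x_1|,\ \|x\|-1/4\}$$
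belongs to $Y$, and iv) holds. We have $\theta(0)=0$, $\Lip(\theta)=1$ and $\|\theta\|_r=r$. Hence, by (\ref{tr}), iii) holds for the single value $k=1/2$. Yet $W$ is empty: if $x$ minimizes $g\in Y$, then $(x+e_j/4)$ is a divergent minimizing sequence.
\end{rem}

It remains to prove the principle itself.

\begin{center}
{\bf Proof of Theorem \ref{main}}
\end{center}

Fix $n_0\ge1$ such that $f$ is finite at some point of $B_{n_0}$. For $n\ge n_0$, let $G_n$ be the set of all $g\in Y$ for which some $z\in B_n$ satisfies
\begin{equation}\label{new}
(f+g)(z)<\inf\{(f+g)(x): x\in B_n,\ \|x-z\|\ge1/n\}.
\end{equation}

\noindent Claim 1. \emph{$G_n$ is open.} By a), replacing $g$ with $h\in Y$ moves each side of (\ref{new}) by at most $\|g-h\|_n\le2^n\rho_Y(g,h)$ (an infinite right side stays infinite). So the strict inequality persists, with the same $z$, for all $h$ near $g$.

\medskip

\noindent Claim 2. \emph{$G_n$ is dense.} Let $g\in Y$ and $0<\delta<1$. The number $m=\inf_{B_n}(f+g)$ is finite. Choose $z\in B_n$ with $(f+g)(z)<m+\delta c_n$ and put $h=g+\delta\theta(\cdot-z)\in Y$. By b), for every $x\in B_n$ with $\|x-z\|\ge1/n$,
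$$(f+h)(z)=(f+g)(z)<m+\delta c_n\le(f+h)(x).$$
Thus $h\in G_n$. Since $z$ stays in $B_n$, c) shows that $h\to g$ as $\delta\to0$.

\medskip

Lemma \ref{lem}, applied to $u=f+g$, gives $\bigcap_{n\ge n_0}G_n\subset W$. Therefore $W$ is residual in $Y$.
\eop

\end{document}
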